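# The space complexity of online inner product filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inner product filter uses short codes of two unit vectors $x,y\in\mathbb R^d$ to tell $\langle x,y\rangle\ge\alpha$ from $\langle x,y\rangle\le\beta$, where $0\le\beta<\alpha\le1$. Pagh and Sivertsen showed that an error-free filter that encodes each vector in isolation has optimal length $d\log_2\frac{\sqrt{1-\beta}}{\alpha-\beta}\pm O(d)$. We consider error-free filters for a table that grows by at most $n$ insertions. A vector receives its code on arrival, and the code is never changed. The encoder may inspect the earlier vectors, but the decoder sees only two codes.

Let $\varepsilon=\frac{\alpha-\beta}{1-\beta}$. We show that $\varepsilon^{-2-o(1)}\log^4 n$ bits per vector suffice, deterministically and in every dimension. When $n$ and $d$ exceed $2\varepsilon^{-2}$, at least $\lfloor\varepsilon^{-2}\rfloor$ bits are necessary. So the quadratic dependence on $1/\varepsilon$ of Monte Carlo sketches can be matched, up to a subpolynomial factor, with no probability of error and against an adversary who knows everything. The upper bound concerns space: the decoder is simple, but the encoder is not efficient.

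The main tool is a geometric theorem. It implies that when a linear sketch has too few rows to be accurate, its errors can still be learned with few corrections.

## 1 Introduction

A similarity join on high-dimensional vectors often spends most of its time checking candidate pairs, and much of that time goes to moving vectors through the memory hierarchy. A *filter* reduces this traffic. Each vector has a short code, and a pair is discarded if its two codes show that the inner product is too small.

Random projections give codes of roughly $\varepsilon^{-2}\log n$ bits that determine all inner products among $n$ unit vectors to within $\varepsilon$. This guarantee holds with high probability, and only if the vectors are independent of the projection. It says nothing about vectors that are chosen in response to earlier codes or answers.

**Filters without errors.** For this reason Pagh and Sivertsen [18] asked how short the codes can be if the filter must be right on every input. They proved that the optimal length is
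$$d\log_2\frac{\sqrt{1-\beta}}{\alpha-\beta}\pm O(d).$$
At high accuracy, an error-free filter therefore cannot reduce the dimension at all.

Their encoder sees one vector at a time. An encoder that sees the whole table can choose a projection that works for that table, and so obtains short codes with no errors [2, 9]. However, the next insertion may invalidate the projection, and then the stored codes have to be replaced.

**Codes assigned at insertion.** We study the case between these two. The encoder can consult the table as it stands when a vector arrives. It knows nothing about later vectors, and it cannot revise a code. This is the situation when codes are kept in append-only storage or have been sent to other machines. We ask whether such codes can achieve the trade-off between space and accuracy that makes random projections useful.

### 1.1 Our results

**Definition 1.** An *online code* of length $\ell$ for $n$ vectors consists of a deterministic encoder, which assigns to the $t$-th vector a string $\mathcal E_t=\mathcal E(x_1,\dots,x_t)\in\{0,1\}^\ell$, and a decoder $\mathcal D$, which does not depend on the data.

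- The code has *error* $\varepsilon$ if $|\mathcal D(\mathcal E_i,\mathcal E_j)-\langle x_i,x_j\rangle|\le\varepsilon$ for every sequence $x_1,\dots,x_n$ of vectors of norm at most 1 and all $i\le j$.
- It is an *online $(\alpha,\beta)$-filter* if, for every sequence of unit vectors and all $i\le j$, the decoder accepts when $\langle x_i,x_j\rangle\ge\alpha$ and rejects when $\langle x_i,x_j\rangle\le\beta$.

The bound $n\ge2$ is known in advance. Since the guarantee covers every sequence, it covers sequences chosen with full knowledge of the encoder.

For $\varepsilon\in(0,1]$ write $\lambda=\log_2(4/\varepsilon)$. Our main result is the following.

**Theorem 2.** *For vectors in any Hilbert space there is an online code with error $\varepsilon$ and length*
$$\varepsilon^{-2}\cdot 2^{O(\sqrt{\lambda\log\lambda})}\cdot\log^4 n .$$

We abbreviate this length to $\varepsilon^{-2-o(1)}\log^4n$, where the $o(1)$ term depends only on $\varepsilon$. The decoder computes a weighted sum of numbers in the older code, at positions listed in the newer one. The encoder searches through sets of size $n^{\operatorname{poly}(1/\varepsilon)}$, and we make no claim about its running time.

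Because the dimension plays no role, Theorem 2 can be applied to kernels. This gives the next result.

**Corollary 3.**

1. *For $0\le\beta<\alpha\le1$ and $\varepsilon=\frac{\alpha-\beta}{1-\beta}$, there is an online $(\alpha,\beta)$-filter of length $\varepsilon^{-2-o(1)}\log^4n$.*
2. *For points whose pairwise Euclidean distances lie in a known range $[1,\Phi]$, online codes of length $\varepsilon^{-2-o(1)}\log^4n\cdot\log(2\Phi)$ determine every distance to within a factor $1\pm\varepsilon$.*

The second part gives relative error with no failure probability in the online model, a direction proposed in [18]. A short counting argument shows that the exponent 2 is optimal for filters.

**Theorem 4.** *Let $\varepsilon=\frac{\alpha-\beta}{1-\beta}$, $r=\lfloor\varepsilon^{-2}\rfloor$ and $m=\min\{n,d\}-1$. If $m\ge r$, every online $(\alpha,\beta)$-filter for $n$ vectors in $\mathbb R^d$ has length at least $r\log_2(m/r)$.*

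For example, let $\beta=0$ and $\alpha=d^{-c}$ for a constant $0<c<1/2$, and let $d\le n\le\operatorname{poly}(d)$. Encoding vectors in isolation takes $\Theta(d\log d)$ bits, whereas the optimal online length is $d^{2c+o(1)}$.

**Technique.** Let $y$ be the newest vector. Consider a learner that goes through $x_1,x_2,\dots$ and predicts $\langle x_t,y\rangle$ from a hypothesis vector, which it updates $O(\varepsilon^{-2})$ times. Its hypothesis at time $t$ belongs to a list of $n^{O(1/\varepsilon^2)}$ vectors that could have been compiled at time $t$, before $y$ was known. So we can encode $x_t$ using a linear sketch chosen for that list.

The standard bound for a sketch that is accurate on the entire list is about $\varepsilon^{-4}\log n$ rows. We use only $L\varepsilon^{-2}\operatorname{polylog}n$ rows, for a subpolynomial $L$, and allow the sketch to be wrong. We show that a second learner can predict the *errors* of this sketch with $L$ times fewer updates. Its hypotheses form a much shorter list, which we sketch in turn. After a few rounds no updates are left.

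The saving comes from the theorem below. Throughout, $\|\cdot\|$ is the Euclidean norm, $g$ is a standard Gaussian vector, and $w(K)=\mathbb E\sup_{y\in K}\langle g,y\rangle$ is the Gaussian width of $K$. The dual of a norm $N$ is $N^*(p)=\max\{\langle e,p\rangle:N(e)\le1\}$.

**Theorem 5.** *Let $K=-K$ be a polytope in the unit ball of $\mathbb R^n$, where $n\ge2$. Let $W\ge\max\{1,w(K)\}$ and $J=\lceil\log_4n\rceil$. There are a smooth even convex function $\Lambda$, with values in $[0,2]$ on $K$, and a norm $N$ such that*
$$\Lambda(b)-\Lambda(a)-\langle\nabla\Lambda(a),b-a\rangle\ \ge\ \max\{\|b-a\|^2,\ N^*(b-a)^2\}\qquad\text{for all }a,b\in K. \tag{1}$$
*Moreover, $\mathbb E\,N(g)\le15JW$, and $N(e)\le\sqrt{12J}\,\|e\|$ for all $e$.*

The function $\|z\|^2$ satisfies (1) with the Euclidean norm, but that norm has Gaussian mean about $\sqrt n$. Theorem 5 brings the mean down to within a logarithmic factor of $W$, with no structural assumption on $K$.

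## 2 Further related work

**Dimensionality reduction.** The Johnson–Lindenstrauss lemma [13] can be derandomized when all points are given in advance [9]. Alon and Klartag [2] determined the number of bits needed in that setting. In high dimension, and for $\varepsilon$ not too small, it is $\Theta(\varepsilon^{-2}\log n)$ per vector. Terminal embeddings [14, 16] preserve the distances between a fixed set and arbitrary later points, but not among the later points. Our Lemma 6 uses their duality argument.

**Online embeddings and labels.** Embeddings in which images are irrevocable were studied in [12, 17, 6], mainly with the aim of minimizing distortion for general or doubling metrics. Labels that are assigned at insertion and never changed were studied for trees by Cohen, Kaplan and Milo [8].

**Adaptive inputs.** Linear sketches can be broken by adaptive queries [11, 7]. The work closest in spirit to ours is that of Gribelyuk et al. [10]. They reduce the space of adversarially robust $F_2$ estimation from $\tilde O(\varepsilon^{-4})$ to $\tilde O(\varepsilon^{-2})$, using a hierarchy of learners in which corrections become geometrically rarer. Their algorithm keeps its randomness secret, and the analysis uses differential privacy. Our hierarchy has the same pattern of decreasing corrections. Here nothing is secret, and the decrease comes from Theorem 5.

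**Online learning and convex geometry.** Listing the hypotheses of a learner by their update times is due to Ben-David, Pál and Shalev-Shwartz [4]. The link between strongly convex potentials and online learning is classical; see [19]. Potentials obtained by Gaussian smoothing appear in [1]. The measure in our proof of Theorem 5 is the one behind the Wills functional [20], whose role in universal coding is developed by Mourtada [15]. Our schedule of sketches follows the logarithmic method of Bentley and Saxe [5].

## 3 Upper bound

### 3.1 Preliminaries

We use three known facts.

**(F1)** If $h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ are $\rho$-Lipschitz, then
$$\mathbb E\max_ih_i(g)\le\max_i\mathbb E\,h_i(g)+\rho\sqrt{2\ln m}.$$
This follows from Gaussian concentration. In particular, the convex hull of $m$ points in the unit ball has width at most $\sqrt{2\ln m}$.

**(F2)** (McMullen's inequality, in the form given by Vitale [20].) For every nonempty compact convex $K\subset\mathbb R^n$,
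$$\mathbb E\exp\Big(\max_{y\in K}\big(\langle g,y\rangle-\tfrac12\|y\|^2\big)\Big)\le e^{w(K)}.$$

**(F3)** (Plan and Vershynin [3, Lemma 2.1].) If $D=-D\subset\mathbb R^n$ is bounded and $g_1,\dots,g_k$ are independent standard Gaussian vectors, then
$$\mathbb E\sup_{p\in D}\Big|\frac1k\sum_{i=1}^k|\langle g_i,p\rangle|-\sqrt{2/\pi}\,\|p\|\Big|\le\frac{4w(D)}{\sqrt k}.$$

### 3.2 A convex potential

We smooth the squared distance to $K$ at $J$ scales. At each scale, the resulting function is curved except along a random face of $K$. These faces have low dimension and low entropy, so a chaining argument controls the directions along them.

*Proof of Theorem 5.* For a nonempty face $F$ of $K$, including $K$ itself, let $V_F$ be the linear subspace parallel to $F$. Let $C_F$ be the set of points whose nearest point in $K$ lies in the relative interior of $F$. The sets $C_F$ partition $\mathbb R^n$. Each is the sum of the relative interior of $F$ and the normal cone of $F$, which lies in $V_F^\perp$. Write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

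*Step 1: the potential.* The function $f(\xi)=\operatorname{dist}(\xi,K)^2$ is even and convex. Its gradient is Lipschitz, and its Hessian in the interior of $C_F$ is $2(I-\Pi_{V_F})$. For $\sigma>0$ put
$$f_\sigma(z)=\mathbb E f(z+\sigma g)-\sigma^2n=\mathbb E\min_{y\in K}\big(\|z-y\|^2+2\sigma\langle g,z-y\rangle\big).$$
For $z\in K$ we have $-2\sigma W\le f_\sigma(z)\le0$. The upper bound follows by taking $y=z$, and the lower bound by dropping $\|z-y\|^2$.

Let $\sigma_j=4^{-j}/W$ and define
$$\Lambda(z)=1+\|z\|^2+\frac1{2J}\sum_{j=1}^J4^jf_{\sigma_j}(z).$$
This function is smooth, even and convex, and it takes values in $[0,2]$ on $K$.

Given $z\in K$, draw independent random faces $F_1,\dots,F_J$ with
$$\Pr[F_j=F]=\Pr[z+\sigma_jg\in C_F].$$
Put $V_j=V_{F_j}$ and $V_0=\{0\}$. For $\delta\in\mathbb R^n$ let $r_j^2=\mathbb E\|\delta-\Pi_{V_j}\delta\|^2$, so that $r_0=\|\delta\|$. Then
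$$Q_z(\delta):=\tfrac12\delta^{\mathsf T}\nabla^2\Lambda(z)\,\delta=r_0^2+\frac1{2J}\sum_{j=1}^J4^jr_j^2. \tag{2}$$

*Step 2: one measure on faces that works for every $z$.* Define
$$\mu_\sigma(F)=(2\pi\sigma^2)^{-n/2}\int_{C_F}e^{-f(\xi)/2\sigma^2}\,d\xi .$$
For $z\in K$ we have $\|\xi-z\|^2\ge f(\xi)$, so $\Pr[z+\sigma g\in C_F]\le\mu_\sigma(F)$.

The integral is the volume of $F$ times a Gaussian integral over a cone of dimension $n-\dim F$. Hence $\mu_{\sigma/2}(F)=2^{\dim F}\mu_\sigma(F)$.

Summing over all faces and substituting $\xi=\sigma g$ gives
$$\sum_F\mu_\sigma(F)=\mathbb E\exp\Big(\max_{y\in K/\sigma}\big(\langle g,y\rangle-\tfrac12\|y\|^2\big)\Big)\le e^{W/\sigma}$$
by (F2). Applying this with $\sigma/2$ in place of $\sigma$, we obtain
$$\sum_F2^{\dim F}\mu_\sigma(F)\le e^{2W/\sigma}. \tag{3}$$

*Step 3: the norm.* For $1\le j\le J$ define the seminorm
$$N_j(e)=\sup_{z\in K}\big(\mathbb E\,\|\Pi_{V_{j-1}+V_j}e\|^2\big)^{1/2}\le\|e\|.$$
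For $j\ge2$, Jensen's inequality and Step 2 give
$$\exp\big(N_j(e)^2/4\big)\le\sum_{F,F'}\mu_{\sigma_{j-1}}(F)\,\mu_{\sigma_j}(F')\exp\big(\|\Pi_{V_F+V_{F'}}e\|^2/4\big).$$
The right-hand side does not involve $z$. For any subspace $V$ we have $\mathbb E\exp(\|\Pi_Vg\|^2/4)=2^{\dim V/2}$. So by (3),
$$\mathbb E\exp\big(N_j(g)^2/4\big)\le\exp\big(2W^2(4^{j-1}+4^j)\big).$$
The same bound holds for $j=1$, where only one face is involved. A second use of Jensen's inequality gives $\mathbb E\,N_j(g)^2\le10\cdot4^jW^2$.

Now define a norm by
$$N(e)^2=20J\Big(\sum_{j=1}^J4^{-j}N_j(e)^2+4^{-J}\|e\|^2\Big).$$
Since $4^J\ge n$, we have $\mathbb E\,N(g)^2\le20J(10JW^2+1)\le(15JW)^2$. Also $N(e)^2\le20J(\frac13+\frac14)\|e\|^2\le12J\|e\|^2$.

*Step 4: chaining.* Fix $z\in K$ and $\delta\in\mathbb R^n$, and write
$$\delta=\sum_{j=1}^J(\Pi_{V_j}-\Pi_{V_{j-1}})\delta+(\delta-\Pi_{V_J}\delta).$$
The $j$-th summand lies in $V_{j-1}+V_j$, and its root mean square length is at most $r_{j-1}+r_j$. Take the inner product with $e$, and then the expectation over the faces. By Cauchy–Schwarz,
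$$|\langle e,\delta\rangle|\le\sum_{j=1}^JN_j(e)(r_{j-1}+r_j)+\|e\|\,r_J .$$
By (2),
$$\sum_{j=1}^J4^j(r_{j-1}+r_j)^2+4^Jr_J^2\le10\sum_{j=0}^J4^jr_j^2\le20J\,Q_z(\delta).$$
Using Cauchy–Schwarz again, $\langle e,\delta\rangle^2\le N(e)^2Q_z(\delta)$. Thus $Q_z(\delta)\ge\max\{\|\delta\|^2,N^*(\delta)^2\}$ for every $z\in K$. Taylor's formula on the segment from $a$ to $b$ now gives (1). ∎

### 3.3 Sketches whose errors can be learned

We first show that a sketch can be chosen so that its errors are small in any prescribed norm of small Gaussian mean.

**Lemma 6.** *Let $N$ be a norm on $\mathbb R^n$, let $k\ge1$, and let $\gamma\ge8\,\mathbb E N(g)/\sqrt k$. There is a matrix $A\in\mathbb R^{k\times n}$ such that:*

1. *$\|Ap\|_1\le\|p\|+\gamma N^*(p)$ for all $p$;*
2. *for every $x$ with $\|x\|\le1$ there is $u\in[-2,2]^k$ with $N(x-A^{\mathsf T}u)\le\gamma$.*

*Proof.* Let $D$ be the unit ball of $N^*$, so that $w(D)=\mathbb EN(g)$. By (F3), some matrix $A$ with rows $g_i/k$ satisfies
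$$\Big|\,\|Ap\|_1-\sqrt{2/\pi}\,\|p\|\,\Big|\le\gamma/2\qquad\text{for all }p\in D.$$
Part 1 follows by homogeneity. For part 2, the minimax theorem and the inequality $2\sqrt{2/\pi}>1$ give
$$\min_{u\in[-2,2]^k}N(x-A^{\mathsf T}u)=\max_{p\in D}\big(\langle x,p\rangle-2\|Ap\|_1\big)\le\gamma .\qquad∎$$

If we estimate $\langle x,p\rangle$ by $\langle u,Ap\rangle$, the error is $\langle e,p\rangle$, where $e=x-A^{\mathsf T}u$. We next describe how to learn such errors.

Call $(K,\Lambda,N)$ *admissible* if:

- $K=-K$ is a compact convex subset of the unit ball;
- $\Lambda$ is smooth, even and convex, with values in $[0,2]$ on $K$; and
- inequality (1) holds.

Theorem 5 supplies admissible triples for polytopes. The unit ball, with $\Lambda(z)=\|z\|^2$ and the Euclidean norm, is also admissible.

In any admissible triple, $\nabla\Lambda(0)=0$. So by (1), the origin is the unique minimizer of $\Lambda$ on $K$, and
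$$N^*(v)\le\sqrt2\qquad\text{for all }v\in K. \tag{4}$$

**The learner.** Fix an admissible triple, a tolerance $\eta\in(0,\frac12]$ and a number $\gamma\in(0,1]$. The learner has a *target* $v\in K$. At times $t=\tau,\tau+1,\dots$ it receives vectors $e_t$ with $N(e_t)\le\gamma$.

It keeps a list of linear constraints, initially empty. Its *hypothesis* $z$ is the minimizer of $\Lambda$ over the points of $K$ that satisfy them. If $|\langle e_t,v-z\rangle|>2\eta$ at time $t$, it makes an *update* by adding the constraint
$$|\langle e_t,\cdot\rangle-\eta h|\le\eta/2,$$
where $h$ is an integer nearest to $\langle e_t,v\rangle/\eta$.

The target satisfies every constraint, so the hypothesis exists. It is unique by (1). By (4), $|\langle e_t,v\rangle|\le\sqrt2$, so $h$ takes at most $4/\eta$ values.

Let $z_0=0$, and let $z_b$ be the hypothesis after update $b$. Let $\operatorname{low}(b)$ be the largest power of two dividing $b$, and put $b^-=b-\operatorname{low}(b)$. We say that update $b$ produces the *piece* $v_b$ with *size* $\omega_b$, where
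$$\omega_b=\sqrt{\Lambda(z_b)-\Lambda(z_{b^-})},\qquad v_b=\frac{z_b-z_{b^-}}{\omega_b}.$$

**Lemma 7.** *Let $R$ be an integer with $2^R\ge2/\eta^2$.*

1. *The learner makes fewer than $2\gamma^2/\eta^2$ updates. After step $t$, its hypothesis satisfies $|\langle e_t,v-z\rangle|\le2\eta$.*
2. *Every piece has $0<\omega_b\le\sqrt2$, $\|v_b\|\le1$ and $N^*(v_b)\le1$. Also $\sum_b\omega_b^2\le2R$.*
3. *For each $m$, the hypothesis $z_m$ is the sum of $\omega_bv_b$ over those $b$ with $b\le m<b+\operatorname{low}(b)$. There are at most $R$ such $b$.*

*Proof.* The feasible sets are nested. So for $a<b$, the optimality of $z_a$ gives $\langle\nabla\Lambda(z_a),z_b-z_a\rangle\ge0$. By (1),
$$\Lambda(z_b)-\Lambda(z_a)\ge\max\{\|z_b-z_a\|^2,\ N^*(z_b-z_a)^2\}. \tag{5}$$

If update $b$ occurs at time $t$, then $|\langle e_t,v-z_b\rangle|\le\eta$, and therefore $|\langle e_t,z_b-z_{b-1}\rangle|>\eta$. By (5), the update raises $\Lambda$ by more than $\eta^2/\gamma^2$. This proves part 1. Together with (5), it also gives the bounds on individual pieces in part 2.

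Every update number is less than $2^R$, so $\operatorname{low}(b)$ takes at most $R$ values. For each value, the intervals $(b^-,b]$ are disjoint, so the corresponding $\omega_b^2$ sum to at most 2. This completes part 2.

The indices in part 3 are the positive members of the sequence $m,m^-,m^{--},\dots$, and the sum telescopes. ∎

### 3.4 The encoding

By running Gram–Schmidt as the vectors arrive, we may assume that they lie in $\mathbb R^n$.

**Parameters.** Set
$$R=\lceil4\lambda\rceil,\quad S=\Big\lceil\sqrt{\lambda/\log_2\lambda}\,\Big\rceil,\quad P=2(2R)^S,\quad\eta=\frac{\varepsilon}{20P},\quad L=(2/\eta^2)^{1/S}.$$
We may assume that $\varepsilon$ is below an absolute constant, so that $20P\le1/\varepsilon$. Then $\eta\ge\varepsilon^2$ and $2^R\ge2/\eta^2$, and
$$P,\ L\ \le\ 2^{O(\sqrt{\lambda\log\lambda})}. \tag{6}$$
We may also assume $n\ge4/\eta$. Raising $n$ to this value multiplies $\log n$ by $O(\lambda)$, which the bound in Theorem 2 absorbs.

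The construction has *stages* $s=0,1,\dots,S$. Put
$$\gamma_s=L^{-s/2},\qquad T_s=2\gamma_s^2/\eta^2=L^{S-s},\qquad W_s=\sqrt{8T_{s-1}\ln n}\quad(s\ge1).$$
With $J=\lceil\log_4n\rceil$, every sketch will have
$$k=\big\lceil16\,(160J)^2L\,\eta^{-2}\ln n\big\rceil$$
rows. Since $W_s^2/\gamma_s^2=16L\eta^{-2}\ln n$, this choice ensures
$$160JW_s/\sqrt k\le\gamma_s\qquad\text{for }1\le s\le S. \tag{7}$$

**Checkpoints.** For $1\le\tau\le t\le n$, let $c(\tau,t)$ be the integer in $[\tau,t]$ that is divisible by the highest power of two, say $2^i$.

It is the only multiple of $2^i$ in the interval, because two consecutive multiples would include a multiple of $2^{i+1}$. Hence
$$c(\tau,t)=2^i\lceil\tau/2^i\rceil=2^i\lfloor t/2^i\rfloor .$$
If either argument is fixed, $c(\tau,t)$ therefore takes at most $1+\log_2n$ values.

**What the encoder maintains.** For each stage $s$ and time $\tau$ we define an admissible triple $(K^s_\tau,\Lambda^s_\tau,N^s_\tau)$. For each $t\ge\tau$ we define a vector $e^s_{\tau,t}$ with
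$$N^s_\tau(e^s_{\tau,t})\le\gamma_s .$$
The triple will depend only on $x_1,\dots,x_\tau$, and the vector only on $x_1,\dots,x_t$.

The *$(s,\tau)$-learner* is the learner that uses this triple and these vectors, with $\gamma=\gamma_s$. It can be run on any target in $K^s_\tau$, and it makes fewer than $T_s$ updates.

At stage 0, every triple is the one for the unit ball, and $e^0_{\tau,t}=x_t$. When $x_t$ arrives, the encoder carries out the following steps for $s=1,\dots,S$ in order. All choices are made by fixed rules.

1. **List the possible pieces.** Consider every piece that an $(s-1,\tau)$-learner with $\tau\le t$ produces by time $t$, for any target. Let $K^s_t$ be the convex hull of these pieces, their negatives and $0$.

   A piece is determined by $\tau$ and by the time and the integer $h$ of each update so far. It does not otherwise depend on the target. There are fewer than $T_{s-1}$ updates, with at most $n^2$ possibilities for each.

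   So $K^s_t$ is a polytope in the unit ball with at most $n^{4T_{s-1}}$ vertices. By (F1), $w(K^s_t)\le W_s$. Obtain $\Lambda^s_t$ and $N^s_t$ from Theorem 5 with $W=W_s$.

2. **Choose a sketch.** Let $N=\max_{\tau\le t}N^s_\tau$. By Theorem 5 and (F1),
$$\mathbb EN(g)\le15JW_s+\sqrt{24J\ln n}\le20JW_s.$$
By (7), Lemma 6 applies to $N$ with $\gamma=\gamma_s$. Call the resulting matrix $A^s_t$.

3. **Represent $x_t$ at its checkpoints.** For each $c\in\{c(\tau,t):\tau\le t\}$, choose $u^s_{c,t}\in[-2,2]^k$ by applying Lemma 6(2) to $A^s_c$ and $x_t$. For each $\tau\le t$, with $c=c(\tau,t)$, put
$$e^s_{\tau,t}=x_t-(A^s_c)^{\mathsf T}u^s_{c,t}.$$
Since $\tau\le c$, the norm used to choose $A^s_c$ dominates $N^s_\tau$. Hence $N^s_\tau(e^s_{\tau,t})\le\gamma_s$, as required.

For $s\ge1$ and $c=c(\tau,t)$, define
$$\varphi^s_{\tau,t}(p)=\langle u^s_{c,t},A^s_cp\rangle ,$$
and let $\varphi^0_{\tau,t}=0$. At every stage,
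$$\langle x_t,p\rangle=\varphi^s_{\tau,t}(p)+\langle e^s_{\tau,t},p\rangle . \tag{8}$$
A larger norm has a smaller dual. So Lemma 6(1) also gives, for $s\ge1$,
$$\|A^s_cp\|_1\le\|p\|+(N^s_\tau)^*(p)\qquad\text{whenever }c\ge\tau. \tag{9}$$

**Decomposing a new vector.** Let $y=x_j$. We build a tree of *tasks*. A task consists of a stage $s$, an interval $I\subseteq[1,j]$ of times with first element $\tau$, a target $v\in K^s_\tau$, and a weight $a>0$. The root has stage 0, interval $[1,j]$, target $y$ and weight 1.

To find the children of a task, run the $(s,\tau)$-learner on $v$ during $I$. Let $m(t)$ be the number of updates made up to and including time $t$. Update $b$ gives a child with stage $s+1$, target $v_b$, weight $a\omega_b$, and interval
$$\{t\in I:\ b\le m(t)<b+\operatorname{low}(b)\}.$$
This interval starts at the time $t_b$ of update $b$, and $v_b\in K^{s+1}_{t_b}$ by step 1. So the child is a valid task. Since $T_S=1$, tasks at stage $S$ make no updates and have no children.

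Call a task *active* at time $t$ if its interval contains $t$. By Lemma 7, an active task of weight $a$ has at most $R$ active children, and their total weight is at most $2Ra$. The squared weights of all the children of a task of weight $a$ sum to at most $2Ra^2$. Since $\sum_{s=0}^S(2R)^s\le P$, for every $t\le j$ we have
$$\#\{\text{active tasks}\}\le P,\qquad\sum_{\text{active tasks}}a\le P,\qquad\sum_{\text{all tasks}}a^2\le P. \tag{10}$$

Now fix $t\le j$. By Lemma 7(3), for an active task, $a\,z_{m(t)}$ is the weighted sum of the targets of its active children. Telescoping down the tree gives
$$y=\sum_{\text{active tasks}}a\,(v-z_{m(t)}).$$
Apply (8) to each summand. By Lemma 7(1) and (10),
$$\Big|\langle x_t,y\rangle-\sum_{\text{active tasks}}a\,\varphi^s_{\tau,t}(v-z_{m(t)})\Big|\le2\eta P. \tag{11}$$

We expand the sum in (11) into *terms*. A term is a tuple $(s,\tau,I,p)$ together with a weight. It is active at the times $t\in I$, where its value is $\varphi^s_{\tau,t}(p)$.

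Consider a task other than the root, with data $s,\tau,I,v,a$, and let $\tau'$ be the first time of its parent. This task contributes the following terms, each of weight $a$:

- the term $(s,\tau,I,av)$; and
- if $s\ge2$, the term $(s-1,\tau',I,-av)$.

Since $\varphi^0=0$, the sum in (11) equals the sum of the values of the active terms. Every term $(s,\tau,I,p)$ of weight $a$ satisfies
$$\|A^s_cp\|_1\le3a\qquad\text{for }\tau\le c\le j. \tag{12}$$
This follows from (9), using (4) for the first kind of term and Lemma 7(2) for the second.

**The code.** The string $\mathcal E_j$ contains the index $j$ and two parts.

The *forward part* is used in comparisons with later vectors. It lists the vectors $u^s_{c,j}$ from step 3, with each coordinate rounded to the nearest multiple of $\eta$.

The *backward part* is used in comparisons with $x_1,\dots,x_j$. Terms of weight less than $\eta$ are discarded. For each remaining term, round its weight $a$ up to a multiple $\bar a\le2a$ of $\eta$, and store $s,\tau,I,\bar a$. Then, for each $c\in\{c(\tau,t):t\in I\}$, store a sparse approximation of $q=A^s_cp$, obtained by Maurey's sampling argument as follows.

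By (12), $q/(3\bar a)$ is the mean of a random vector that is either zero or a signed coordinate vector. Let $\tilde q$ be $3\bar a$ times the average of
$$\big\lceil144(\bar a/\eta)^2\ln n\big\rceil$$
independent samples. For any fixed $u\in[-2,2]^k$, Hoeffding's inequality gives
$$\Pr\big[|\langle u,\tilde q-q\rangle|>\eta\big]\le2n^{-2}.$$
There are at most $n$ vectors $u^s_{c,t}$ with $t\le j$, and the encoder knows all of them. So it can choose a list of samples whose error is at most $\eta$ for each of these vectors. It stores this list.

**The decoder.** Given $\mathcal E_t$ and $\mathcal E_j$ with $t\le j$, the decoder goes through the stored terms of $\mathcal E_j$ whose interval contains $t$. For each, it computes $c=c(\tau,t)$. It then takes the inner product of the corresponding $\tilde q$ with the rounded vector $u^s_{c,t}$ from $\mathcal E_t$. It outputs the sum of these inner products.

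### 3.5 Accuracy and space complexity

*Proof of Theorem 2.* We first bound the error. By (10), at most $2P$ terms are active at time $t$, and their total weight is at most $2P$.

- By (12), discarding a term changes the sum by at most $6\eta$.
- For a stored term, sampling causes an error of at most $\eta$. Rounding $u^s_{c,t}$ causes an error of at most $\frac\eta2\|\tilde q\|_1\le3a\eta$.

Together with (11), the total error is at most
$$2\eta P+2P\cdot6\eta+2P\cdot3\eta=20\eta P=\varepsilon .$$

Next we bound the length. The forward part has $O(S\log n)$ vectors with $k$ coordinates each. It takes
$$O\big(Sk\log n\log(1/\eta)\big)=O\big(SL\,\eta^{-2}\log(1/\eta)\log^4n\big)$$
bits.

By (10), the backward part has at most $2P/\eta^2$ terms, and their squared rounded weights sum to $O(P)$. Each term involves $O(\log n)$ checkpoints, so there are $O(P\eta^{-2}\log^2n)$ samples in all. Since $n\ge4/\eta$, both $k$ and $P/\eta$ are at most polynomial in $n$. Each sample and each header $(s,\tau,I,\bar a)$ therefore takes $O(\log n)$ bits. In total, the backward part takes $O(P\eta^{-2}\log^3n)$ bits.

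Substituting $\eta=\varepsilon/(20P)$ and using (6) gives the stated length. ∎

### 3.6 Filters and relative error

*Proof of Corollary 3.* For every $\rho>0$, the Gaussian kernel $\kappa_\rho(x,y)=\exp(-\|x-y\|^2/\rho^2)$ is positive semidefinite and has unit diagonal. It is therefore an inner product of unit vectors in a Hilbert space, and Theorem 2 applies to it.

For part 1, take $\rho^2=2(1-\beta)$. On unit vectors,
$$\kappa_\rho(x,y)=\exp\Big(-\frac{1-\langle x,y\rangle}{1-\beta}\Big).$$
This is at most $1/e$ when $\langle x,y\rangle\le\beta$, and at least $e^{\varepsilon-1}\ge(1+\varepsilon)/e$ when $\langle x,y\rangle\ge\alpha$. A code with error $\varepsilon/6$ separates the two cases.

For part 2, concatenate codes with error $\varepsilon/1000$ for the scales $\rho=1,2,4,\dots,2^{\lfloor\log_2\Phi\rfloor}$. Consider a pair at distance $\Delta$. At the scale with $\rho\le\Delta<2\rho$, the kernel value lies in $(e^{-4},e^{-1}]$. So at least one scale has an estimate $\tilde\kappa\in[0.01,0.4]$.

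At any scale with such an estimate, the true value $\kappa$ lies in $[0.009,0.401]$. Thus $|\ln\tilde\kappa-\ln\kappa|\le\varepsilon/9$, while $\ln(1/\kappa)\ge0.9$. It follows that $\rho\sqrt{\ln(1/\tilde\kappa)}$ is within a factor $1\pm\varepsilon$ of $\Delta$. ∎

## 4 Lower bound

*Proof of Theorem 4.* Let $b_0,b_1,\dots,b_m$ be orthonormal vectors in $\mathbb R^d$. First insert the unit vectors
$$x_i=\sqrt\beta\,b_0+\sqrt{1-\beta}\,b_i,\qquad i=1,\dots,m.$$
Their codes are now fixed. Then choose a set $Z\subseteq\{1,\dots,m\}$ of size $r$ and insert the unit vector
$$y_Z=\sqrt\beta\,b_0+\sqrt{\frac{1-\beta}{r}}\sum_{i\in Z}b_i .$$
For $i\notin Z$ we have $\langle x_i,y_Z\rangle=\beta$. For $i\in Z$ we have $\langle x_i,y_Z\rangle=\beta+(1-\beta)/\sqrt r\ge\alpha$.

So $Z$ can be recovered from the code of $y_Z$ and the fixed codes of the $x_i$. Different sets $Z$ must therefore receive different codes, and $2^\ell\ge\binom mr\ge(m/r)^r$. ∎

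Taking $\beta=0$ and $\alpha=3\varepsilon$ shows that the exponent 2 in Theorem 2 is optimal as well.

## 5 Conclusion

When the encoder can read the existing table, an error-free inner product filter no longer needs space proportional to the dimension. Once $n$ and $d$ exceed twice the inverse square of the relative gap, the optimal length is
$$\Big(\frac{1-\beta}{\alpha-\beta}\Big)^{2+o(1)}$$
up to polylogarithmic factors in $n$, even though no code is ever rewritten.

Two questions remain open. The first is whether the offline length $O(\varepsilon^{-2}\log n)$ can be attained exactly. Our subpolynomial loss arises because the bound on the total squared weight of the tasks grows by a factor $O(\log(1/\varepsilon))$ at each stage. The second is whether the length in Theorem 2 can be achieved by an encoder that runs in time polynomial in $n$, $d$ and $1/\varepsilon$.
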